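# The Gain from Partial Pooling in Regularized Discriminant Analysis: A Sharp Large Dimensional Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Regularized discriminant analysis (RDA) interpolates between the regularized linear and quadratic classifiers (R-LDA and R-QDA), and simulations show that it can beat both. We determine by how much. Consider two Gaussian classes, and let the ratio of the dimension to the training size per class tend to $r$. Write the limiting errors of optimally tuned R-LDA, R-QDA and RDA as $\Phi(-\rho_L)$, $\Phi(-\rho_Q)$ and $\Phi(-\rho_R)$. For $r<1$, with no assumption on the distance between the classes, we prove that
$$\rho_R^2\le\rho_L^2+\frac{(2-r)^2}{4(1-r)}\,\rho_Q^2 .$$
Apart from $\rho_R\ge\max(\rho_L,\rho_Q)$, this is the only constraint on the three errors. For $r\ge1$ the bound disappears: RDA can be almost perfect while R-LDA and R-QDA are almost at chance. We also find the optimal finite grids for the pooling parameter, and the rate at which the largest gain grows with the condition number.

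## I. Introduction

A Gaussian discriminant rule needs a covariance estimate for each class. Linear discriminant analysis pools the classes, and so ignores any difference between their covariances. Quadratic discriminant analysis (QDA) keeps them apart, and pays for this in estimation noise. Shrinking the estimates towards the identity gives R-LDA and R-QDA. Friedman's RDA [1] adds a second parameter $\lambda$ that pools the classes only in part (see also [2]). It contains R-LDA and R-QDA as the cases $\lambda=1$ and $\lambda=0$, so it cannot do worse than either when tuned optimally.

Error rates under constraints on the class covariances were compared in fixed dimension in [3], and [4] tunes the pooling for covariance estimation. When the dimension is proportional to the training size, the limiting error is known for R-LDA [5]–[7] and for R-QDA [8]. The closest work is that of Yang, Elkhalil, Kammoun, Al-Naffouri and Alouini [9]. They give the limiting error of RDA for fixed $\lambda<1$, and observe in an experiment that the best $\lambda$ lies strictly between 0 and 1. These results evaluate a given classifier on a given model. We know of none that limits the advantage of RDA over its two endpoints, or shows that it can be large. We therefore ask: given the errors of the best R-LDA and the best R-QDA, which errors can the best RDA have?

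Our contributions are the following.

- With fewer features than samples per class, we prove the bound in the abstract for arbitrary means and well-conditioned covariances (Theorem 1).
- We determine the closure of the set of possible error triples for every $r$. It has a phase transition at $r=1$ (Theorem 2).
- Under the covariance separation assumed in [9], we compute the worst-case loss of every finite grid of pooling values, and find the best grids (Theorem 3).
- Under the same assumption, the largest gain at condition number $\chi$ has order $1$, $\sqrt\chi$ or $\chi^2$, according as $r<1$, $r=1$ or $r>1$ (Theorem 4).

The resolvent estimates use the Gaussian method of [10] and are of the type obtained in [11]. Comparing two regularizers at equal degrees of freedom is an idea from ridge regression [12].

Section II defines the problem, and Section III gives the results and proofs. Section IV evaluates the constants, and Section V concludes.

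## II. Problem Statement

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The standard normal distribution function is $\Phi$, and $x^+=\max(x,0)$.

### B. Optimally Tuned RDA Classifiers

The classes $\mathcal C_i=\mathcal N(\mu_i,\Sigma_i)$, $i\in\{0,1\}$, lie in $\mathbb R^p$ and have equal priors. Put
$$\mu=\mu_0-\mu_1,\qquad \Sigma=\tfrac12(\Sigma_0+\Sigma_1),\qquad \Delta=\tfrac12(\Sigma_0-\Sigma_1).$$
Each class supplies $m+1$ training samples, with mean $\bar x_i$ and unbiased sample covariance $\widehat\Sigma_i$. For $\lambda,\gamma\in[0,1]$, let
$$\alpha=\frac{\gamma}{1+\lambda},\qquad \beta=\lambda\alpha,\qquad t=\frac{1-\lambda}{1+\lambda},$$
$$H_i=\big[(1-\gamma)I+\alpha\widehat\Sigma_i+\beta\widehat\Sigma_{1-i}\big]^{-1}.$$
As in [9], RDA assigns $x$ to $\mathcal C_0$ when
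$$W(x)=(x-\bar x_1)^TH_1(x-\bar x_1)-(x-\bar x_0)^TH_0(x-\bar x_0)>\xi .$$
The plug-in threshold is $\xi=\log(\det H_1/\det H_0)$. Plug-in thresholds can be biased in high dimension [7], [8]. To isolate the effect of pooling, we tune $\xi$ for all three classifiers.

Let $\epsilon(\lambda,\gamma,\xi)$ be the error conditional on the training data. For $\Lambda\subset[0,1]$, define $\rho_\Lambda\in[0,\infty]$ by
$$\Phi(-\rho_\Lambda)=\lim_{\bar\gamma\uparrow1}\ \lim_{p\to\infty}\ \inf_{\lambda\in\Lambda,\ \gamma\le\bar\gamma,\ \xi\in\mathbb R}\epsilon(\lambda,\gamma,\xi),\tag{1}$$
where the inner limit is in probability. The tuning may thus depend on $p$, on the training data and on the true model. The cap $\bar\gamma$ avoids singular matrices, and for $r<1$ it can be removed without changing the value. We set
$$\rho_L=\rho_{\{1\}},\qquad\rho_Q=\rho_{\{0\}},\qquad\rho_R=\rho_{[0,1]}.$$

## III. Main Results

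### A. Technical Assumptions

**Assumption 1** (Data scaling): $p/m\to r\in(0,\infty)$.

**Assumption 2** (Covariance scaling): The eigenvalues of $\Sigma_0$ and $\Sigma_1$ stay in a compact subset of $(0,\infty)$.

These two hold throughout. The next one follows from Assumption 4 of [9], and is imposed only where stated.

**Assumption 3** (Covariance separation): $\|\Delta\|_*=O(\sqrt p)$.

A *model* is a sequence of class parameters indexed by $p$. We pass freely to subsequences, and all limits are taken along one on which they exist. In particular, the spectral distribution of $\Sigma$ has a limit $\nu$.

### B. Central Limit Theorem

Translate the data so that $\mu_i=(-1)^i\mu/2$. Write $\widehat\Sigma_i=\Sigma_i^{1/2}Z_iZ_i^T\Sigma_i^{1/2}/m$, where $Z_0,Z_1$ are standard Gaussian $p\times m$ matrices, independent of each other and of the sample means.

Let $\mathcal G$ be the set of pairs $(Z_0,Z_1)$ for which both $Z_i/\sqrt m$ have norm at most $2+\sqrt r$ and, if $r<1$, least singular value at least $(1-\sqrt r)/2$. Its probability tends to one [13]. Fix $\bar\gamma<1$, or $\bar\gamma\le1$ if $r<1$. On $\mathcal G$, the matrices $H_i$, their inverses and their derivatives in $(\lambda,\gamma)$ are uniformly bounded for $\gamma\le\bar\gamma$.

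Let $H$ be the common value of $H_0$ and $H_1$ at $\lambda=1$, and let $\hat\mu=\bar x_0-\bar x_1$. The resolvent identity gives $\|H_i-H\|=O(\gamma t)$ and
$$H_1-H_0=\gamma tB,\qquad B=H_1(\widehat\Sigma_0-\widehat\Sigma_1)H_0=B^T .$$
Define $c=\gamma t\sqrt m$ and
$$M_L=\mu^TH\hat\mu,\quad v_i^2=4\hat\mu^TH\Sigma_iH\hat\mu,\quad M_Q=\frac{\operatorname{tr}\Delta B}{\sqrt m},\quad v^2=\frac2m\operatorname{tr}(\Sigma B\Sigma B).$$
If $\mu$ is bounded, so are the $\bar x_i$, with probability tending to one. For $x=\mu_i+\Sigma_i^{1/2}\omega$ with $\omega\sim\mathcal N(0,I)$, we then have
$$\begin{aligned}W(x)={}&W_*+(-1)^i(M_L+cM_Q)+2\omega^T\Sigma_i^{1/2}H\hat\mu\\&+\gamma t\big(\omega^T\Sigma_i^{1/2}B\Sigma_i^{1/2}\omega-\operatorname{tr}\Sigma_iB\big)+O(\gamma t).\end{aligned}\tag{2}$$
Here $W_*$ depends on neither $i$ nor $\omega$, and the remainder is measured in $L^2(\omega)$.

Two situations are degenerate.

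- Suppose $\|\mu\|\to\infty$. At $\gamma=0$, the class means of $W$ differ by about $2\|\mu\|^2$, while its standard deviations are $O(\|\mu\|)$. Hence every $\rho_\Lambda$ is infinite.
- Suppose $\mu$ is bounded and $\|\Delta\|_F^2/\sqrt p\to\infty$. Take $\lambda=0$ and $\gamma=m^{-1/2}$. Then $c=1$ and $\operatorname{tr}\Delta B=2\|\Delta\|_F^2+O_P(\|\Delta\|_F)$. So $M_Q\to\infty$, the variances in (2) stay bounded, and $\rho_Q=\rho_R=\infty$.

The upper bounds below are trivial in these situations. From now on we assume
$$\|\mu\|=O(1),\qquad\|\Delta\|_F^2=O(\sqrt p).\tag{3}$$

**Proposition 1:** Along a subsequence, $M_L,v_0,v_1,M_Q,v$ converge in probability, uniformly for $\gamma\le\bar\gamma$, to continuous deterministic functions, which we denote by the same letters. Let $\Phi(-\ell(\gamma))$ be the limiting error of R-LDA with its best threshold, and put
$$q=M_Q/v,\qquad q_\Lambda=\sup\{q(\lambda,\gamma)^+:\lambda\in\Lambda,\ \gamma<1\}.$$
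Then $\rho_L=\sup_\gamma\ell(\gamma)$. If $\Lambda$ is $[0,1]$ or a finite subset of $[0,1)$, the limit (1) exists and
$$q_\Lambda\le\rho_\Lambda\le\max\Big\{q_\Lambda,\ \sup_{\lambda\in\Lambda,\ \gamma t=0}\sqrt{\ell^2+(q^+)^2}\Big\}.\tag{4}$$
If $v_0\equiv v_1$, then $\ell=M_L/v_0$ and the second inequality is an equality. In all cases,
$$\rho_R^2\le\rho_L^2+q_{[0,1]}^2.\tag{5}$$

*Proof:* **Uniform convergence.** At each point with $\gamma<1$, the five quantities have vanishing variance, by the Gaussian Poincaré inequality. By the Arzelà–Ascoli theorem, it suffices to show that with high probability they are bounded and uniformly Lipschitz, up to a uniform $o(1)$. This is clear except for $M_Q$.

Build $B^\circ$ from the same $Z_i$, with both $\Sigma_i$ replaced by $\Sigma$. We have $\|\Sigma_i^{1/2}-\Sigma^{1/2}\|_F=O(\|\Delta\|_F)$. So on $\mathcal G$, the matrix $B-B^\circ$ and its derivatives in $(\lambda,\gamma)$ have Frobenius norm $O(\|\Delta\|_F)$. By (3), $m^{-1/2}\operatorname{tr}\Delta(B-B^\circ)$ is bounded and uniformly Lipschitz.

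The remaining term $\operatorname{tr}\Delta B^\circ$ is an $O(p^{-1/4})$-Lipschitz function of $(Z_0,Z_1)\in\mathcal G$, and is odd under $Z_0\leftrightarrow Z_1$. Extend it to the whole space with the same Lipschitz constant, and antisymmetrize. The result has mean zero and is unchanged on $\mathcal G$. Gaussian concentration and a net of mesh $1/p$ give $\sup_{\lambda,\gamma}|\operatorname{tr}\Delta B^\circ|=O_P(1)$, as required.

The limits $v_0,v_1,v$ are positive, because $\|\hat\mu\|^2$ and $m^{-1}\|\widehat\Sigma_0-\widehat\Sigma_1\|_F^2$ have means bounded below and vanishing variances. Also $M_L=\lim\mu^TH\mu\ge0$.

**Normal approximation.** After diagonalization, the random part of (2) is $\sum_k\{e_k(\omega_k^2-1)+e_k'\omega_k\}$, with $\max|e_k|=O(c/\sqrt m)$. Its variance is asymptotic to $\sigma_i^2=v_i^2+c^2v^2$. Its cumulant of order $j\ge3$ is $O(\sigma_i^2\max|e_k|^{j-2})$, and the remainder in (2) is $O(\sigma_i/\sqrt m)$. So $W$ is asymptotically normal in each class, uniformly in $(\lambda,\gamma)$.

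For scores $\mathcal N((-1)^iM,\sigma_i^2)$, a threshold gives class errors $\Phi(-y-u)$ and $\Phi(-y+u)$, where $\sigma_0(y+u)+\sigma_1(y-u)=2M$. The least error is therefore $\Phi(-\mathcal P)$, with
$$\mathcal P=\sup_{u\ge0}\Psi_u\Big(\frac{2M+|\sigma_0-\sigma_1|u}{\sigma_0+\sigma_1}\Big),\qquad\Psi_u(y)=\Phi^{-1}\Big(\frac{\Phi(y+u)+\Phi(y-u)}2\Big).$$
The function $\Psi_u$ is increasing and vanishes at 0. It is 1-Lipschitz because $\Phi'\circ\Phi^{-1}$ is concave. (This Lipschitz property is familiar from randomized smoothing [14].) In particular, $\mathcal P=M^+/\sigma_0$ when $\sigma_0=\sigma_1$.

Take $M=M_L+cM_Q$. Then $\mathcal P$ is continuous in $(\lambda,\gamma,c)$ for $c\in[0,\infty]$. It equals $\ell$ at $c=0$ and $q^+$ at $c=\infty$. For the sets $\Lambda$ in (4), the set of available triples $(\lambda,\gamma,\gamma t\sqrt m)$ converges to $\{c=\infty\}\cup\{\gamma t=0\}$. Hence $\rho_\Lambda$ is the supremum of $\mathcal P$ over this limit set.

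**Combining the two signals.** It remains to show that $\mathcal P^2\le\ell^2+(q^+)^2$. Let $\kappa=(v_0+v_1)/(\sigma_0+\sigma_1)$. We have $|\sigma_0-\sigma_1|\le|v_0-v_1|$, and Minkowski's inequality gives $2cv/(\sigma_0+\sigma_1)\le\sqrt{1-\kappa^2}$. Let $y$ be the argument of $\Psi_u$, and let $y_0\ge0$ be its value at $c=0$. Then
$$y\le\kappa y_0+\sqrt{1-\kappa^2}\,q^+.$$
If $y\le y_0$, then $\Psi_u(y)\le\ell$. Otherwise, since $\Psi_u(y_0)\le y_0$,
$$\Psi_u(y)\le\Psi_u(y_0)+y-y_0\le\kappa\Psi_u(y_0)+\sqrt{1-\kappa^2}\,q^+\le\sqrt{\ell^2+(q^+)^2}.$$
If $v_0=v_1$, this bound is the supremum over $c$ of $(M_L+cM_Q)/\sqrt{v_0^2+c^2v^2}$. ∎

### C. Deterministic Equivalent

We compute $q$ in coordinates that separate pooling from shrinkage. For $0<\gamma<1$, let $\delta>0$ solve
$$\delta=r\int\frac{x\,d\nu(x)}{1-\gamma+sx},\qquad s=a+b,\quad a=\frac{\alpha}{1+\alpha\delta},\quad b=\frac{\beta}{1+\beta\delta}.\tag{6}$$
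The new coordinates are
$$\theta=\frac{1-\gamma}{s},\qquad z=\frac{a-b}{a+b}.$$
Here $\theta$ is an effective ridge parameter. R-LDA has $z=0$ and R-QDA has $z=1$. For $\theta\ge0$, put
$$h=r\int\frac{x\,d\nu(x)}{x+\theta},\qquad g=r\int\frac{x^2\,d\nu(x)}{(x+\theta)^2},$$
$$F=\Sigma(\Sigma+\theta I)^{-1},\qquad D=(\Sigma+\theta I)^{-1/2}\Delta(\Sigma+\theta I)^{-1/2}.$$
We have $g\le h\le r$, and $\|D\|$ is bounded away from 1. By (3) and equicontinuity, the following limits exist along a subsequence and are continuous:
$$S(z,\theta)=\lim\frac{\operatorname{tr}D^2(I-z^2D^2)^{-1}}{m^{1/2}},\quad U=\lim\frac{\operatorname{tr}FD}{m^{3/4}},\quad V=\lim\frac{\operatorname{tr}(I-F)D}{m^{3/4}}.$$

**Proposition 2:** The pairs $(z,\theta)\in[0,1]\times(0,\infty)$ that occur are exactly those with $h(1+z)<2$. They satisfy
$$t=\frac{2z}{2-h+hz^2},\tag{7}$$
and $q(\lambda,\gamma)=\bar q(z,\theta)$, where
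$$\bar q(z,\theta)=\frac{\sqrt{(2-g)^2-g^2z^4}}{2g}\left[S(z,\theta)-\frac{(1-z^2)U^2+2UV}{2-g-gz^2}\right].\tag{8}$$

Under Assumption 3 we have $U=V=0$, and (8) re-expresses the mean gap and variance found in [9]. The extra term is needed to cover all of (3). We first record the resolvent estimates.

**Lemma 1:** Fix $\gamma<1$ and $w_0,w_1\ge0$. Let
$$R=\Big[(1-\gamma)I+\sum_iw_i\widehat\Sigma_i\Big]^{-1},\qquad Q=\Big[(1-\gamma)I+\sum_ia_i\Sigma_i\Big]^{-1},$$
where $a_i=w_i/(1+w_i\delta_i)$ and $\delta_i=m^{-1}\mathbb E\operatorname{tr}\Sigma_iR$. Define $R',Q',a_i'$ likewise from weights $w_i'$. For deterministic $A$ and $N$ with $\|N\|=O(1)$,
$$\operatorname{tr}RA\approx\operatorname{tr}QA,\qquad\operatorname{tr}RNR'A\approx\operatorname{tr}Q\Big(N+\sum_ia_ia_i'c_i\Sigma_i\Big)Q'A .$$
Here $c_i=m^{-1}\mathbb E\operatorname{tr}\Sigma_iRNR'$, and $\approx$ denotes an $L^2$ error $O(\|A\|_F/\sqrt p)$.

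*Proof:* Let $X$ be any fixed product of $R$, $R'$, the $\widehat\Sigma_i$ and bounded deterministic matrices. The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}XA=O(\|A\|_F^2/p)$. So it suffices to treat expectations, and expectations of products of traces factorize within the stated error. Also $m^{-1}\operatorname{tr}XA\approx0$.

For a column $x$ of $\Sigma_i^{1/2}Z_i$, we have $\partial R/\partial x_k=-(w_i/m)R(e_kx^T+xe_k^T)R$, where $e_k$ is the $k$th basis vector. Gaussian integration by parts, summed over the columns, gives
$$(1+w_i\delta_i)\,\mathbb E\operatorname{tr}\widehat\Sigma_iRA\approx\mathbb E\operatorname{tr}\Sigma_iRA,$$
$$(1+w_i\delta_i)\,\mathbb E\operatorname{tr}\widehat\Sigma_iRNR'A\approx\mathbb E\operatorname{tr}\Sigma_iRNR'A-c_iw_i'\,\mathbb E\operatorname{tr}\widehat\Sigma_iR'A .$$
By the first relation, the subtracted term is $\approx c_ia_i'\,\mathbb E\operatorname{tr}\Sigma_iR'A$. Multiply both relations by $a_i$, sum over $i$, and use $\sum_iw_i\widehat\Sigma_iR=I-(1-\gamma)R$. Replacing $A$ by $AQ$ gives the first claim, and then the second. ∎

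*Proof of Proposition 2:* **Coordinates.** After division by $\delta$, the right side of (6) decreases strictly from $\infty$ to 0. So $\delta$ is unique and continuous in $(\lambda,\gamma)$. Equation (6) reads $s\delta=h$, so $h(1+z)/2=a\delta<1$ and
$$\alpha\delta=\frac{h(1+z)}{2-h(1+z)},\quad\beta\delta=\frac{h(1-z)}{2-h(1-z)},\quad(1-\gamma)\delta=\theta h.\tag{9}$$
Conversely, if $h(1+z)<2$, define $\delta$ as the sum of the three right sides. Then (9) determines $\alpha,\beta,\gamma$, and (6) holds. Formula (7) follows from $t=(\alpha-\beta)/(\alpha+\beta)$. By continuity, it suffices to prove (8) for $t>0$.

**Variance.** Apply Lemma 1 with $R,R'\in\{H_0,H_1\}$. Since $\|\Delta\|_*=O(p^{3/4})$, we may replace $\Sigma_i$ by $\Sigma$ in traces divided by $m$. Hence $\delta_0,\delta_1\to\delta$. With $N=A=\Sigma$ we get
$$\frac1m\operatorname{tr}\Sigma R\Sigma R'\to\frac{2g}{s^2(2-g\mp gz^2)},\tag{10}$$
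with the upper sign when $R=R'$. This uses $a^2+b^2=s^2(1+z^2)/2$ and $2ab=s^2(1-z^2)/2$. Therefore
$$(\gamma tv)^2=\frac{16g^2z^2}{s^2[(2-g)^2-g^2z^4]}.\tag{11}$$

**Mean gap.** Take $R=H_0$. Put $\tilde s=a_0+a_1$, $\eta=m^{-1/4}$ and $P(x)=[(1-\gamma)I+x\Sigma]^{-1}$. Then
$$Q=P(\tilde s)-(a_0-a_1)P(\tilde s)\Delta Q.\tag{12}$$
Let $\delta^\circ,s^\circ$ solve the finite-$p$ form of (6), namely $\delta^\circ=m^{-1}\operatorname{tr}\Sigma P(s^\circ)$. They tend to $\delta,s$.

Iterate (12) in $\delta_i=m^{-1}\operatorname{tr}\Sigma_iQ+O(1/p)$. Terms containing $\Delta$ twice are $O(\eta^2)$. This gives $(\delta_0-\delta_1)/2=\eta(U+V)/s+o(\eta)$. For $e_1=(\delta_0+\delta_1)/2-\delta^\circ$ and $e_2=\tilde s-s^\circ$, it also gives the first equation below. The second comes from expanding $a_i=w_i/(1+w_i\delta_i)$.
$$e_1=-\big(g/s^2+o(1)\big)e_2-\eta zU/s+o(\eta),$$
$$e_2=-\big(s^2(1+z^2)/2+o(1)\big)e_1-\eta sz(U+V)+o(\eta).$$
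Since $g(1+z^2)\le h(1+z)<2$, we can solve:
$$e_2=-\eta sz\,\frac{(1-z^2)U+2V}{2-g-gz^2}+o(\eta).$$
Lemma 1 and (12) now yield
$$\operatorname{tr}\Delta H_0=\operatorname{tr}\Delta P(s^\circ)-\frac{e_2m^{3/4}U}{s^2}-\frac zs\operatorname{tr}D^2(I+zD)^{-1}+o_P(\sqrt m).$$
The same holds for $H_1$ with $z$ replaced by $-z$. The first terms cancel in the difference, so $\gamma tM_Q$ equals $2z/s$ times the bracket in (8). Together with (11), this proves (8). ∎

### D. The Gain from Pooling

For $r<1$, put
$$L_r=\frac12\log\frac1{1-r},\qquad C_r=\cosh L_r=\frac{2-r}{2\sqrt{1-r}}.$$

**Theorem 1:** Under Assumptions 1 and 2 with $r<1$,
$$\rho_R^2\le\rho_L^2+C_r^2\rho_Q^2 .$$

The proof compares each RDA classifier with two competitors: the R-QDA with the same $\theta$, and unregularized QDA.

*Proof:* Since $h<1$, every pair $(1,\theta)$ occurs. By (4), (5) and continuity at $\theta=0$, it suffices to show that
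$$\bar q(z,\theta)\le C_r\max\{0,\bar q(1,\theta),\bar q(1,0)\}.$$
Fix $\theta>0$, so that $g<r$. Let $J=S(1,\theta)$ and $J_0=S(1,0)$. Then
$$\bar q(1,\theta)=\frac{\sqrt{1-g}}g\Big(J-\frac{UV}{1-g}\Big),\qquad\bar q(1,0)=\frac{\sqrt{1-r}}rJ_0 .$$

**Reduction.** In (8), the square root is at most $2-g$, and $S(z,\theta)\le J$. The subtracted fraction is monotone in $z^2$, so it is smallest at $z=0$ or $z=1$. Hence
$$\bar q(z,\theta)\le\max\Big\{0,\ C_g\,\bar q(1,\theta),\ \frac X{2g}\Big\},\qquad X=(2-g)J-U^2-2UV.$$
As $C_g\le C_r$, only $X/(2g)$ remains to be bounded.

**Three constraints.** We claim that
$$(U+V)^2\le rJ,\qquad V^2\le(r-g)J,\qquad V^2\le\frac{g(r-g)}r(J_0-J).\tag{13}$$
The first two follow from the Cauchy–Schwarz inequality and $(I-F)^2\preceq I-F^2$.

For the third, diagonalize $F=\operatorname{diag}(f_k)$, and let $D_0$ be $D$ at $\theta=0$. Since $D=F^{1/2}D_0F^{1/2}$, we have $\operatorname{tr}D^{2j}\le\operatorname{tr}D_0^{2j}$ for all $j\ge1$. Expanding $J$ and $J_0$ in these powers gives
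$$J_0-J\ge\limsup\frac{\operatorname{tr}D_0^2-\operatorname{tr}D^2}{\sqrt m}\ge\limsup\frac1{\sqrt m}\sum_kD_{kk}^2(f_k^{-2}-1).$$
On the other hand,
$$\Big(\sum_k(1-f_k)D_{kk}\Big)^2\le\sum_kD_{kk}^2(f_k^{-2}-1)\cdot\sum_kf_k^2\,\frac{1-f_k}{1+f_k}.$$
The last sum is at most $\sum_k(f_k^2-f_k^4)\le m(g-g^2/r+o(1))$. This proves (13).

**First competitor.** Let $x=\sqrt{1-g}$, $y=\sqrt{1-r}$ and $K=(y+y^{-1}-2x)/x$. Since $y<x<1$,
$$0\le K\le\frac r{1-r},\qquad y^{-1}-x\ge Kx,\qquad x-y\ge\frac{r-g}{2x}.$$
Using $2C_r=y+y^{-1}$, we obtain
$$\begin{aligned}2gC_r\,\bar q(1,\theta)-X&=(x-y)(y^{-1}-x)J+U^2-KUV\\&\ge U^2+K\big(\tfrac12(r-g)J-UV\big).\end{aligned}$$
If $r\le2/3$, then $K\le2$. By the second constraint, the right side is then at least $(1-K/2)U^2+K(U-V)^2/2\ge0$. The right side is also nonnegative whenever $UV\le(r-g)J/2$. By the first constraint, this holds if $g\le r/2$.

**Second competitor.** In the remaining case, $r>2/3$, $g>r/2$ and $UV>(r-g)J/2$. The third constraint gives
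$$\begin{aligned}2gC_r\,\bar q(1,0)-X&=\frac{g(2-r)}r(J_0-J)-\frac{2(r-g)}rJ+U^2+2UV\\&\ge\frac{2-r}{r-g}V^2+U^2-2\,\frac{2-r}r\,UV.\end{aligned}$$
With $k=(2-r)/r<2$, the coefficient of $V^2$ exceeds $2k>k^2$. The last line is thus at least $(U-kV)^2\ge0$. ∎

**Theorem 2:** Fix $r$. The closure of the set of finite triples $(\rho_L,\rho_Q,\rho_R)$ produced by models consists of the nonnegative triples with
$$\max(\rho_L,\rho_Q)\le\rho_R\le\sqrt{\rho_L^2+C_r^2\rho_Q^2}\quad\text{if }r<1,$$
$$\max(\rho_L,\rho_Q)\le\rho_R\quad\text{if }r\ge1.$$
The same is true if only models satisfying Assumption 3 are allowed.

In particular, for $r\ge1$ and any $\varepsilon>0$, there is a model on which RDA has error below $\varepsilon$, while the best R-LDA and R-QDA have errors above $1/2-\varepsilon$.

*Proof:* Necessity follows from (1) and Theorem 1. For sufficiency we place the signal in directions of small variance, where shrinkage towards the identity erases it.

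**The models.** Let $r'=r$ if $r<1$, and choose any $r'\in(0,1)$ otherwise. Fix $d\in(0,1)$, $w>0$, $\zeta\ge0$ and a small $\sigma>0$. Put $k=\lfloor w\sqrt m/2\rfloor$. Let $\Sigma$ be diagonal with three blocks:

- a signal block of size $2k+1$ and variance $\sigma$;
- a block of size asymptotic to $r'm$ and variance 1;
- a block of variance $\sigma^3$, which is empty if $r'=r$.

Let $\Delta$ be diagonal, equal to $\sigma d$ on $k$ signal coordinates, to $-\sigma d$ on $k$ others, and to 0 elsewhere. Let $\mu$ lie on the last signal coordinate, with $\|\mu\|^2=\sigma\zeta$. Assumptions 1–3 hold.

Put $f=\sigma/(\sigma+\theta)$. The vector $\hat\mu-\mu\sim\mathcal N(0,2\Sigma/(m+1))$ is independent of $H$. Lemma 1 and (10), applied at $\lambda=1$, therefore give
$$M_L=\frac{\zeta f}s,\qquad v_0^2=v_1^2=\frac{4(\zeta f^2+2g)}{s^2(1-g/2)}.$$
Together with (8),
$$\ell=\frac{\zeta f\sqrt{1-g/2}}{2\sqrt{\zeta f^2+2g}},\qquad\bar q=\frac12\sqrt{(2/g-1)^2-z^4}\;\frac{wd^2f^2}{1-z^2d^2f^2}.\tag{14}$$
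Both expressions increase with $f$ and decrease with $g$.

Let $\ell_0$ and $q_0$ be their values at $f=1$, $g=r'$. Put $L=L_{r'}$, so that $\tanh L=r'/(2-r')$. In the variable $T=\operatorname{artanh}(z^2\tanh L)\in[0,L]$,
$$q_0(T)=\frac{q_0(0)}{\cosh T-d^2\coth L\,\sinh T}.\tag{15}$$

**The limit $\sigma\to0$.** We always have $g\ge r'/(1+\theta)^2$.

- For $\theta\ge\sqrt\sigma$, we get $f^2/g\le4\sigma/r'$, so $\ell$ and $\bar q$ tend to 0 uniformly. By continuity this covers $\gamma=0$.
- For $\theta\le\sqrt\sigma$, we get $\ell\le\ell_0+o(1)$ and $\bar q\le q_0(T)+o(1)$ uniformly.
- At $\theta=\sigma^2$, we have $f\to1$ and $g,h\to r'<1$. So every $z$ occurs, and both bounds are attained in the limit.

By the equality case of Proposition 1,
$$\rho_L\to\ell_0,\qquad\rho_Q\to q_0(L),\qquad\rho_R\to\max\Big\{\max_Tq_0(T),\ \sqrt{\ell_0^2+q_0(0)^2}\Big\}.$$
For each $d$, choose $\zeta$ and $w$ to give $\ell_0\ge0$ and $q_0(L)>0$ prescribed values. By (15), $q_0(0)=(1-d^2)C_{r'}\,q_0(L)$.

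As $d\to0$, the limit of $\rho_R$ tends to $\sqrt{\ell_0^2+C_{r'}^2q_0(L)^2}$. As $d\to1$, the function $q_0$ becomes increasing, and the limit tends to $\max(\ell_0,q_0(L))$. Every intermediate value is taken, by continuity. For $r\ge1$, let $r'\uparrow1$, so that $C_{r'}\to\infty$. ∎

### E. Grids and Conditioning

In practice $\lambda$ is chosen from a finite grid. For $r<1$, the scale on which to measure a grid is
$$\tau(\lambda)=-\tfrac14\log\big(1-r(2-r)t^2\big)\in[0,L_r].$$
Define $\operatorname{rad}(\Lambda)=\max_{\lambda\in[0,1]}\min_{\lambda'\in\Lambda}|\tau(\lambda)-\tau(\lambda')|$.

**Theorem 3:** For a finite nonempty $\Lambda\subset[0,1)$, let $C(\Lambda)$ be the least constant such that $\rho_R^2\le\rho_L^2+C(\Lambda)^2\rho_\Lambda^2$ under Assumptions 1–3. If $r<1$ and $0\in\Lambda$, then
$$C(\Lambda)=\cosh\operatorname{rad}(\Lambda).$$
Otherwise $C(\Lambda)=\infty$. For $r<1$, the unique best grid of $K$ points has constant $\cosh(L_r/(2K-1))$. It is given by
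$$\lambda_j=\frac{1-t_j}{1+t_j},\qquad t_j^2=\frac{1-(1-r)^{2(2j-1)/(2K-1)}}{r(2-r)},\qquad j=1,\dots,K.$$

*Proof:* **Upper bound.** Let $r<1$ and $0\in\Lambda$. Fix $\theta>0$ with $S(\cdot,\theta)\not\equiv0$. Since $h<1$, (7) is a bijection between $z\in[0,1]$ and $\lambda\in[0,1]$. Put $x=\tanh T=gz^2/(2-g)$. As $U=V=0$,
$$\bar q=\frac{\sqrt{1-x^2}}{\psi(x)},\qquad\psi=\frac{2g}{(2-g)S}.$$
The function $S$ is a limit of sums of reciprocals of positive decreasing affine functions of $x$. Hence $\psi$ is concave and nonincreasing.

Let $\bar q$ attain its maximum $q_*$ at $x_*=\tanh T_*$. If this point has $z=1$, it belongs to the grid. Otherwise we claim that
$$q_*\psi(x)\le\frac{1-xx_*}{\sqrt{1-x_*^2}}.$$
For $x_*=0$ this is monotonicity. For interior $x_*$, a supporting line of $q_*\psi$ at $x_*$ lies above the semicircle $\sqrt{1-x^2}$ and touches it there. It is therefore the tangent, which proves the claim. The claim says that
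$$\bar q\ge\frac{q_*}{\cosh(T-T_*)}.$$

It remains to check that $T$ is a 1-Lipschitz function of $\tau$. Let $\tau_h=\operatorname{artanh}(hz^2/(2-h))$. Since $g\le h$, $\tanh T$ equals $\tanh\tau_h$ times a constant at most 1, so $dT/d\tau_h\le1$. By (7), $\tau_h=-\frac14\log(1-h(2-h)t^2)$. Its derivative in $t^2$ increases with $h\le r$, so $d\tau_h/d\tau\le1$. Thus $q_{[0,1]}\le q_\Lambda\cosh\operatorname{rad}(\Lambda)$, and (4) and (5) give the bound.

**Lower bounds.** Use the models of Theorem 2 with $\zeta=0$. For $T_*\in(0,L)$ and $d^2=\tanh L\tanh T_*$, the function (15) is proportional to $1/\cosh(T-T_*)$.

If $r<1$, then $h\to r$ uniformly for $\theta\le\sqrt\sigma$. Hence $\rho_\Lambda\to\max_{\lambda\in\Lambda}q_0(\tau(\lambda))$. Letting $T_*$ approach a point farthest from $\tau(\Lambda)$ gives $C(\Lambda)\ge\cosh\operatorname{rad}(\Lambda)$. If $0\notin\Lambda$, let $d\to1$ instead. Then $q_0(L)/q_0(T)\to\infty$ for each $T<L$.

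If $r\ge1$, note that (7) gives $z\le t$. So each positive grid value has $T\le\operatorname{artanh}t^2$, while $\lambda=0$ has $T=L$. Taking $T_*=L/2$ and $r'\uparrow1$ gives $C(\Lambda)=\infty$.

**Best grid.** If $K$ points of $[0,L_r]$ include $L_r$, then $L_r\le(2K-1)\operatorname{rad}(\Lambda)$. Equality holds only for the points $(2j-1)L_r/(2K-1)$. ∎

The models that give a large gain are badly conditioned. This is unavoidable.

**Theorem 4:** Let $C(r,\chi)$ be the least $C$ such that $\rho_R^2\le\rho_L^2+C^2\rho_Q^2$ under Assumptions 1–3, when the eigenvalues of both $\Sigma_i$ lie in $[1/\chi,1]$. For fixed $r$, as $\chi\to\infty$,
$$C(r,\chi)\to C_r\ \ (r<1),\qquad C(1,\chi)\asymp\sqrt\chi,\qquad C(r,\chi)\asymp\chi^2\ \ (r>1).$$

*Proof:* The case $r<1$ follows from Theorem 1 and the models of Theorem 2.

**Upper bounds.** By (8), $\bar q(z,\theta)\le S(1,\theta)/g(\theta)$, where
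$$S(1,\theta)=\lim m^{-1/2}\operatorname{tr}\Delta(\Sigma_0+\theta I)^{-1}\Delta(\Sigma_1+\theta I)^{-1}.$$
Let $N=\lim m^{-1/2}\|\Delta\|_F^2$ and $\nu_2=\int x^2d\nu$. Then $S(1,\theta)\le N/(\chi^{-1}+\theta)^2$ and $g\ge r\nu_2/(1+\theta)^2$. Hence $\bar q\le\chi^2N/(r\nu_2)$. Since $\bar q(1,\theta)\to N/(r\nu_2)$ as $\theta\to\infty$, we get $C(r,\chi)\le\chi^2$.

For $r=1$, put $\theta'=\theta+1/\chi$. The pair $(1,\theta')$ occurs, and
$$S(1,\theta)\le4S(1,\theta'),\qquad g(\theta')\le g(\theta),\qquad1-g(\theta')\ge\frac1{1+\chi}.$$
So $\bar q(z,\theta)\le4\sqrt{1+\chi}\,\bar q(1,\theta')$.

**Lower bounds.** Use (14) with $\zeta=0$, $w=1$, $d=1/2$ and $\sigma=2/\chi$.

For $r=1$, take $r'=1$, so that $g=(1+\theta)^{-2}$. Then $\bar q(0,\theta)\to1/8$ as $\theta\to0$, whereas
$$\bar q(1,\theta)\le\min(1,\sqrt{2\theta})\,\frac{\sigma^2(1+\theta)^2}{(\sigma+\theta)^2}=O(\sqrt\sigma).$$

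For $r>1$, take $1<r'<\min(r,2)$, and give the third block variance $\sigma$. R-QDA requires $h<1$, which forces $\theta>r'-1$. Hence $\bar q(1,\theta)=O(\sigma^2)$. Now take $\theta=\theta_1\sigma$, with a constant $\theta_1$ such that $r'+r/(1+\theta_1)<2$. Then $g\le h$ is bounded away from 2 and $f=1/(1+\theta_1)$. So $(0,\theta)$ occurs, and $\bar q(0,\theta)$ is bounded below. ∎

The last example explains the transition. The quantity $h$ is the limit of $m^{-1}\operatorname{tr}(I-(1-\gamma)H_i)$, the fitted degrees of freedom divided by the class size. R-QDA is confined to $h<1$, while pooling allows $h<2$.

*Special cases:*

1) **Isotropic average covariance.** If $\Sigma=I$, $\mu=0$ and Assumption 3 holds, then $\rho_R=\rho_Q$ for every $r$. Indeed, with $f=1/(1+\theta)$, (8) becomes
$$\bar q=\frac{\sqrt{(2-rf^2)^2-r^2(zf)^4}}{2r}\,\lim\frac{\operatorname{tr}\Delta^2(I-(zf)^2\Delta^2)^{-1}}{\sqrt m}.$$
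Replacing $(z,f)$ by $(1,zf)$ preserves $h(1+z)<2$ and does not decrease $\bar q$.

2) **The best $\lambda$ in closed form.** Let $r<1$, $\gamma=1$ and $\mu=0$. Suppose that the eigenvalues of $\Sigma_1^{-1}\Sigma_0$ other than 1 all equal $u$ or $1/u$, where $u<1$, and that their number has order $\sqrt p$. Then $q$ has the form (15) with $d=(1-u)/(1+u)$. It is largest at $z=\min(1,d\coth L_r)$. By (9), this corresponds to
$$\lambda^*=\frac{u\,(u-1+r)^+}{1-(1-r)u}.$$
Pooling thus improves on QDA exactly when the variance ratio $u$ exceeds $1-r$.

3) **The plug-in threshold.** The gains in Theorem 2 do not need a tuned threshold for RDA. In those models an orthogonal involution exchanges the classes. So the plug-in threshold minus the midpoint of the two conditional means of $W$ has expectation zero. For fixed $\gamma\in(0,1)$ and deterministic $\lambda$, possibly depending on $p$, the Poincaré inequality bounds its variance by $O(t^2+1/p)$. This is negligible against the variance of $W$, which has order $1+t^2m$.

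## IV. Numerical Illustration

The table evaluates the limiting formulas of Theorems 1 and 3. No simulation is involved.

| $r$ | $C_r$ (R-QDA alone) | Best 2-point grid | Its constant | Best 3-point constant |
|---|---|---|---|---|
| 0.25 | 1.010 | {0, 0.226} | 1.001 | 1.000 |
| 0.50 | 1.061 | {0, 0.175} | 1.007 | 1.002 |
| 0.75 | 1.250 | {0, 0.110} | 1.027 | 1.010 |
| 0.90 | 1.739 | {0, 0.058} | 1.075 | 1.027 |
| 0.99 | 5.050 | {0, 0.012} | 1.309 | 1.108 |

Suppose that each class has twice as many samples as features, and that the best R-QDA has error 10%. If R-LDA is at chance, no tuning of RDA gets below 8.7%. If R-LDA also has error 10%, the floor is about 3.1%. Both floors can be approached.

Most of the second gain comes from adding the linear and quadratic signals. By (2), at fixed $\gamma>0$ this requires $1-\lambda$ of order $p^{-1/2}$. A search over $\lambda$ should therefore include such values as well as the grid of Theorem 3.

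## V. Conclusion

We have determined which errors optimally tuned R-LDA, R-QDA and RDA can have together, for balanced Gaussian classes. With fewer features than samples per class, RDA can combine the linear and quadratic signals, and can strengthen the quadratic one by at most the factor $(2-r)/(2\sqrt{1-r})$. With at least as many features as samples per class, its advantage can be arbitrarily large. The results on grids and conditioning use Assumption 3, and we do not know whether it can be removed from them. Unequal training sizes are also left open.
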